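# Approximating the minimum activation time in the influence coverage optimization problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Influence Coverage Optimization Problem (ICOP) asks where to place Geo-fences, and how to spend a budget on the influence rates of a directed network, so that all $n$ nodes become active quickly. Existing methods optimize an eigenvalue instead of the activation time, which can cost a factor of order $n$. We approximate the minimum expected activation time, OPT, itself. Suppose that additional rate can be bought on every arc, and that no arc with a positive baseline rate is more than $\kappa$ times as expensive as the cheapest arc. For every topology and all baseline rates, a randomized polynomial-time algorithm respects the budget, uses $O(\log n)$ copies of each fence, and attains expected time $O(\kappa\log^5 n\cdot\mathrm{OPT}+\delta^{-1}\log n)$, where $\delta$ is the smallest positive fence rate. No extra copies are needed if the number of fences is bounded. If no rate can be bought, $O(\varepsilon^{-2}\log n)$ copies give a factor $1+\varepsilon$. Under complexity assumptions, a general polylogarithmic guarantee cannot dispense with the extra fences, the price ratio, or the additive term. The main tool is a theorem on networks with exponential delays: a connection that is fast with probability $q$ can be made reliable, at a logarithmic loss in time, by accelerating at most $\log_2(1/q)$ fixed arcs.

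**KEYWORDS** Influence maximization; network activation time; approximation algorithms; first-passage percolation; spread lemma

## 1. Introduction

A company can shorten a marketing campaign in two ways. It can place ads or Geo-fences where its customers pass, and it can reward customers for influencing one another. Akhgar and Borrero (2024) combined these decisions in the Influence Coverage Optimization Problem (ICOP), whose aim is to minimize the Network Activation Time (NAT), the time until every node is active.

Their formulation replaces the NAT by an eigenvalue of a Markov generator. The eigenvalue is a minimum cut and lends itself to integer programming. However, it measures only the slowest step of the cascade and ignores how many steps must occur in sequence. We show that its unique maximizer can be slower than the best plan by a factor of order $n$.

Optimizing the expected NAT directly is difficult because a cascade can be fast even though each of its paths is almost always slow. There may be many paths, with a different one fast in each realization. A plan fitted to one realization can then be useless in the next. We show that, when prices are comparable, such chance connections can be replaced by a few purchases.

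Our contributions are as follows.

1. We give an approximation algorithm for the expected NAT on arbitrary directed networks with arbitrary baseline rates (Theorem 4). If all prices are finite, it attains $O(\kappa\log^5 n\cdot\mathrm{OPT}+\delta^{-1}\log n)$ within the original budget. Here $\kappa$ is the price ratio and $\delta$ is the smallest positive fence rate. It uses $O(\log n)$ copies of each fence, or only the original fences if their number is bounded. When no rate can be bought, we obtain $(1+\varepsilon)\mathrm{OPT}$ with $O(\varepsilon^{-2}\log n)$ copies (Theorem 3).
2. We prove a structural theorem for exponential first-passage percolation on any finite directed graph (Theorem 2). If $u$ activates $v$ by time $t$ with probability $q$, then $u$ and $v$ are joined by at most $\log_2(1/q)$ fixed arcs and by connections that succeed, with high probability, in total time $O(t\log n)$.
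3. We show that each qualification in Theorem 4 reflects a computational barrier (Theorem 1). The extra fences correspond to Set Cover, the price ratio to Label Cover, and the additive term to Directed Steiner Tree.

Section 2 reviews earlier work. Section 3 defines the problem and states the negative results. Section 4 develops the structural tools, and Section 5 presents the algorithm. All proofs are in the Appendix.

## 2. Literature review

### 2.1. Time objectives in influence models

The eigenvalue criterion comes from the Markovian framework of Borrero *et al.* (2018, 2021). Akhgar and Borrero (2024) added fences, proved *NP*-hardness, and developed an exact branch-and-cut method for that criterion.

Gomez-Rodriguez and Schölkopf (2012) choose seeds to maximize the expected number of nodes active by a deadline. Goyal *et al.* (2013) minimize the time needed to reach a given expected coverage, allowing logarithmically more seeds and a small shortfall. Zhang *et al.* (2014) minimize the number of seeds under a probabilistic coverage requirement. These results are the closest to Theorem 3. They keep the rates fixed and do not optimize the expected time of the last activation.

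### 2.2. Modifying the network

Preciado *et al.* (2014) allocate resources to rates under a spectral objective. Bhaskara *et al.* (2024) add edges to an undirected independent cascade network to improve the smallest connection probability, an objective that does not involve time. For the expected NAT with purchasable rates, we know of no earlier guarantee on general networks that improves on the factor $n$ of Proposition 1.

Our algorithm merges terminals in pairs, as in the bicriteria method of Marathe *et al.* (1998). It then treats the merging points as new terminals, as Panigrahy and Vishwanathan (1998) do with centers in asymmetric location problems. A general directed Steiner algorithm would not suffice. Chimani and Spoerhase (2015) obtain a polynomial cost factor for the length-bounded version, and polylogarithmic factors in polynomial time have been excluded under complexity assumptions (Belgi and Nutov, 2026; Hajiaghayi and Yun, 2026).

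### 2.3. Spread measures

We use the spread lemma of Alweiss *et al.* (2021), sharpened by Rao (2020) and Frankston *et al.* (2021). The form we need follows from Bell's (2023) version of the theorem of Park and Pham (2024). Obtaining a spread family by maximizing a ratio is a standard device in this literature. Parter *et al.* (2026) apply the lemma to families of paths in fault-tolerant spanners.

Our step is to apply it to time-stamped transmissions. Time orders the transmissions and makes the pieces between them independent. As a result, each piece becomes reliable separately, and the pieces can be found by a shortest-path computation.

## 3. Problem formulation

### 3.1. Definition of the problem

Let $G=(N,A)$ be a directed network with $n\ge2$ nodes, all initially inactive. An active node activates the head of an outgoing arc $e$ at rate $g_e+d_e\eta_e$, where $g_e,d_e\ge0$. The incentives $\eta_e\ge 0$ satisfy $\sum_ec_e\eta_e\le1$, with $c_e>0$.

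We call $g_e$ the *baseline rate*, $x_e=d_e\eta_e$ the *purchased rate*, and $\pi_e=c_e/d_e$ the *price*. The budget constraint becomes
$$\sum_{e\in A}\pi_ex_e\le1. \tag{1}$$
If $d_e=0$, the price is infinite and $x_e=0$. Arcs with $g_e=d_e=0$ are deleted.

Each fence that covers node $k$ activates it at rate $\delta_k\ge0$. Every fence $f\in F$ has a list of candidate positions, each covering a known set of nodes. For static, segment and piece-wise coverage, critical intersection points give such lists of polynomial length, because a fence can be moved to a critical point without uncovering a node (Church, 1984; Akhgar and Borrero, 2024, Section 6). We use no other geometric property.

An *$r$-plan* places at most $r$ copies of each fence, possibly at the same position, and chooses rates satisfying (1). Its NAT is denoted by $T$. Let OPT be the infimum of $E[T]$ over 1-plans, and assume that it is finite. Put $\delta=\min\{\delta_k:\delta_k>0\}$. When $A\neq\emptyset$ and all prices are finite, put
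$$\pi_{\min}=\min_{e\in A}\pi_e,\qquad \kappa=\max\big(\{1\}\cup\{\pi_e/\pi_{\min}:g_e>0\}\big).$$
Thus $\kappa=1$ if the prices are equal, whatever the baseline rates. Also $\kappa=1$ if the baseline rates vanish, whatever the prices.

We write $\log$ for the binary logarithm and $H_j=1+\dots+1/j$, with $H_0=0$. Arithmetic operations and draws of exponential variables take unit time. We use three standard facts.

**(F1) Clocks.** Give independent exponential clocks to the baseline part of each arc, to its purchased part, and to each pair consisting of a fence copy and a node it covers. Activation times are shortest-path distances from the fences, with the clocks as lengths. Any rate may be split further into parts with independent clocks.

**(F2) Monotonicity.** Raising rates or enlarging the initial active set can only speed up the process. Dividing all rates by $a$ multiplies all times by $a$.

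**(F3) Restarting.** Let $T'$ be the time until a given set is fully active. The Markov property and (F2) give $P[T'>s+t]\le P[T'>s]P[T'>t]$. Integration yields
$$E[T']\le\frac{E[\min(T',t)]}{P[T'\le t]},\qquad E[T'^2]\le2E[T']^2. \tag{2}$$

Finiteness of $E[T]$ is a reachability question. When it is finite, (2) and Chebyshev's inequality allow us to estimate it within $1\pm\varepsilon$ by polynomially many simulations. Moreover, $P[T>2jE[T]]\le2^{-j}$ for integers $j\geq1$, so our bounds on the mean also control the tail.

### 3.2. The eigenvalue criterion

The eigenvalue $\lambda$ of Akhgar and Borrero (2024) is the smallest total rate at which the process leaves a state with an inactive node.

**Proposition 1.** *Every plan satisfies $1/\lambda\le E[T]\le n/\lambda$. Hence a 1-plan maximizing $\lambda$ has $E[T]\le n\cdot\mathrm{OPT}$. For each $n\ge5$, there is an instance with one fence and $\kappa=\delta=1$ in which the unique maximizer has $E[T]\ge\frac{n-1}{6}\mathrm{OPT}$.*

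Let $w$ be the smallest positive number among the $\delta_k$, $g_e$ and $1/(|A|\pi_e)$. Considering the first activation gives a lower bound on OPT, and spreading the budget evenly gives an upper bound:
$$\Big(|F|\sum_k\delta_k\Big)^{-1}\le\mathrm{OPT}\le n/w. \tag{3}$$
We can therefore guess OPT within a factor of two by trying polynomially many values.

### 3.3. Hardness of approximation

In the next theorem, an algorithm runs in randomized polynomial time and succeeds with probability at least $2/3$.

**Theorem 1.**

*(a) Unless $NP\subseteq BPP$, no algorithm finds an $o(\log n)$-plan with finite $E[T]$. This holds when $\kappa=\delta=1$, and also when all $d_e=0$.*

*(b) Fix $0<\varepsilon<1$. Unless NP has randomized quasi-polynomial-time algorithms, no algorithm attains $E[T]\le2^{(\log(n\kappa))^{1-\varepsilon}}\mathrm{OPT}$. This holds with finite prices, one fence and $\delta=1$, however many copies of the fence are allowed.*

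*(c) Suppose that, on all instances with one fence and unit prices, an algorithm finds an $r$-plan with $E[T]\le\rho\cdot\mathrm{OPT}$, where $r$ and $\rho$ are polylogarithmic in $n$. Then unit-cost Directed Steiner Tree has a polylogarithmic approximation algorithm.*

By Hajiaghayi and Yun (2026, Theorem 1.3), the conclusion of (c) would give a randomized fixed-parameter algorithm for Clique.

## 4. Reliable routes

### 4.1. Repairing an unlikely connection

Let $\tau(u,v)$ be the distance from $u$ to $v$ under the baseline clocks alone, and put $q(u,v,t)=P[\tau(u,v)\le t]$.

A *chain* from $u$ to $v$ with $j$ arcs is a sequence of node pairs $(u_0,v_0),\dots,(u_j,v_j)$, called *legs*. We require that $u_0=u$, that $v_j=v$, and that each $(v_{i-1},u_i)$ is an arc with positive baseline rate. The two ends of a leg may coincide.

**Theorem 2.** *There is an absolute integer constant $K\ge1$ with the following property. If $t>0$ and $q=q(u,v,t)>0$, there are a chain from $u$ to $v$ with $j\le\log(1/q)$ arcs and times $t_0,\dots,t_j\ge0$ with sum at most $t$ such that*
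$$P\big[\tau(u_i,v_i)>Kt_i\log(n/\varepsilon)\big]\le\varepsilon\qquad\text{for all } i \text{ and all } 0<\varepsilon\le1/2.$$

The chain does not depend on the realization of the clocks. Nothing is assumed about the degrees or about the relative sizes of the rates.

### 4.2. Routes and their costs

For the rest of Section 4, all prices are finite. Put $L=\lceil\log(8n^2)\rceil$ and $\varepsilon_0=1/(1600n^4)$. Let $\sigma(u,v)$ be the largest of $80n^2$ independent samples of $\tau(u,v)$. We call the table $\sigma$ *accurate* if both of the following hold:

- **(A1)** With probability at least $3/4$, fresh baseline clocks satisfy $\tau(u,v)\le\sigma(u,v)$ for all pairs simultaneously.
- **(A2)** $\sigma(u,v)\le s$ whenever $P[\tau(u,v)>s]\le\varepsilon_0$.

Fix a horizon $t>0$ and put $h=t/n$. A *route* is a possibly empty sequence of steps, each starting where the previous one ends. There are two kinds of steps.

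- A *leg* from $u$ to $v$, where $\sigma(u,v)<\infty$, costs nothing. Its duration is $\sigma(u,v)$ rounded up to a multiple of $h$.
- A *purchase* $(e,\ell)$, where $\ell\in\{h,2h,\dots,t\}$, traverses the arc $e$. It has duration $\ell$ and cost $\pi_e/\ell$, and it represents buying rate $1/\ell$ on $e$.

Durations and costs add along a route.

**Proposition 2.** *The table is accurate with probability at least $9/10$. Suppose that it is accurate, that $\ell\in\{h,\dots,t\}$, and that $q(u,v,\ell)\ge1/(8n^2)$. Then some route from $u$ to $v$ has duration at most $7KL\ell$ and cost at most $L\kappa\pi_{\min}/\ell$.*

Put $D=24KLt$. Let $C(u,v)$ be the least cost of a route from $u$ to $v$ of duration at most $D$, or infinity if there is none. Since $D/h=24KLn$, these costs and routes can be computed by shortest paths in a time-expanded graph of polynomial size.

### 4.3. A pairing property

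Suppose that $t\ge16\,\mathrm{OPT}$, and fix a 1-plan $P^*$ whose NAT $T^*$ satisfies $E[T^*]\le t/8$. Let $W^*$ be the set of nodes $k$ with $\delta_k>0$ that $P^*$ covers.

**Proposition 3.** *Suppose that $\sigma$ is accurate. Every set $X\subseteq N$ can be partitioned into pairs and singletons, with an origin $o(k)\in N$ assigned to each $k\in X$, so that the members of a pair share their origin, the origins of singletons lie in $W^*$, and*
$$\sum_{k\in X}C(o(k),k)\le(L+1)\kappa\Big(8(1+\ln n)+\frac{|X|\pi_{\min}}{t}\Big). \tag{4}$$

The proposition holds for every $X$ because the cascade of $P^*$ reaches every node. We may therefore apply it repeatedly, to nodes that our own algorithm has chosen.

## 5. The seed-and-merge algorithm

The algorithm first selects *seeds*, nodes that it provisionally treats as active at time zero. It then buys routes that activate the seeds from the fences.

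### 5.1. Selecting fences and seeds

A *source* is either a seed or a copy of a fence at a listed position. For a multiset $S$ of sources, let $T_S$ be the NAT with these sources and the baseline rates only. Put $\psi(S)=E[\min(T_S,t)]$. A *menu* is a non-empty list of sources.

**Proposition 4.** *Let $t>0$, $0<\varepsilon\le1$ and $b$ menus be given. Let $\psi^*$ be the least value of $\psi$ attainable with one source from each menu. In time polynomial in the input size, $b$ and $1/\varepsilon$, one can choose $\lceil4H_n/\varepsilon\rceil$ sources from each menu, with repetition, so that $\psi(S)\le\psi^*+\varepsilon t$ with probability at least $9/10$.*

This already handles the case that Akhgar and Borrero (2024) call the external factor set.

**Theorem 3.** *Suppose that all $d_e=0$, and let $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, one can find, with probability at least $2/3$, an $O(\varepsilon^{-2}\log n)$-plan with $E[T]\le(1+\varepsilon)\mathrm{OPT}$.*

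For fixed $\varepsilon$, the order of the number of copies is optimal unless $NP\subseteq BPP$, by Theorem 1(a).

### 5.2. Connecting the seeds

Assume that all prices are finite, and set
$$r=\lceil16H_n\rceil,\quad \beta=(L+1)\kappa\big(8(1+\ln n)+3r\big),\quad R=\lfloor\log_{8/7}n\rfloor+1,\quad \Gamma=4\beta R.$$

**Algorithm 1: Seed-and-merge.**

*Input:* An instance, the table $\sigma$, and a horizon $t$.

*Output:* An $(r+R)$-plan, or a rejection of $t$.

1. Form one menu for each fence, listing its positions. Add $\min\{n,\lfloor3t/\pi_{\min}\rfloor\}$ menus that offer every node as a seed. Apply Proposition 4 with $\varepsilon=1/4$. Place the selected fence copies, and let $X$ be the set of selected seeds.
2. Repeat the following at most $R$ times, stopping if $X=\emptyset$.
   - (a) Put $\theta=4\beta/|X|$. A node $y$ *serves* $k\in X$ if $C(y,k)\le\theta$. A position serves $k$ if it covers a node $y$ that serves $k$ and has $\delta_y>0$.
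   - (b) For each fence in turn, place one more copy at a position that serves the most nodes remaining in $X$. For each node served, record a cheapest route of duration at most $D$ from such a $y$, and remove the node from $X$.
   - (c) Choose a maximal family of disjoint pairs of remaining nodes that have a common server. For each pair, record the two corresponding routes from the server. Remove the paired nodes from $X$, and then add the servers.
3. If $X\ne\emptyset$, reject $t$. Otherwise let $\tilde x_e$ be the sum of $1/\ell$ over all purchases $(e,\ell)$ in the recorded routes. Return the fence copies and the rates $x=\tilde x/\Gamma$.

Each round records routes of total cost at most $4\beta$, so the returned rates always satisfy (1). We run the algorithm for all guesses of OPT allowed by (3), estimate $E[T]$ for the resulting plans, and keep the best.

**Theorem 4.** *Suppose that all prices are finite. In randomized polynomial time, and with probability at least $2/3$, one can find an $O(\log n)$-plan with*
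$$E[T]=O\Big(\kappa\log^5n\cdot\mathrm{OPT}+\frac{\log n}{\delta}\Big). \tag{5}$$
*If $|F|$ is bounded by a constant, one can find a 1-plan satisfying (5).*

The additive term is the time allowed for the fences to activate the nodes they cover. It is absorbed by the first term whenever $1/\delta\le\kappa\log^4n\cdot\mathrm{OPT}$.

## 6. Conclusions

With comparable prices and sufficiently fast fences, the expected NAT can be approximated within a polylogarithmic factor on every directed network. This takes logarithmically many copies of each fence, or no extra copies when the number of fences is bounded. The eigenvalue criterion can lose a linear factor on the same class of instances.

We do not claim that the exponent 5 or the linear dependence on $\kappa$ is optimal, and we have not tested the algorithm numerically. It remains open whether a constant factor is possible with equal prices and a given initially active node.

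## Appendix. Proofs

### A.1. Proof of Proposition 1

The process makes $n$ jumps, each at rate at least $\lambda$, so $E[T]\le n/\lambda$. Now consider the inactive set of a state attaining $\lambda$. The clocks entering this set, including fence clocks, have total rate $\lambda$. Since $T$ is at least their minimum, $E[T]\ge1/\lambda$.

For the example, take nodes $1,\dots,n$, unit prices, and one fence with a single position covering node 1. Let $\delta_1=1$ and let all other $\delta_k$ be zero. The arcs are:

- $(i,i+1)$ for $1\le i\le n-2$, with baseline rate 1;
- $(n-1,i)$ for $2\le i\le n-2$, with baseline rate $n$;
- $(1,n-1)$ and $(1,n)$, with baseline rate 0.

The state in which only $n$ is inactive gives $\lambda\le x_{(1,n)}$. Spending the whole budget on $(1,n)$ gives $\lambda=1$, so this is the unique maximizer. Under it, node $n-1$ has expected activation time $n-1$. Splitting the budget equally between $(1,n-1)$ and $(1,n)$ gives $E[T]\le1+2+2+H_n/n\le6$. ∎

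### A.2. Proof of Theorem 2

We use the following result.

**Spread lemma** (Bell, 2023, Theorem 3). *There is an absolute integer constant $K_0$ with the following property. Let $J$ be a random subset of a finite set $\Omega$, with $|J|\le n$ and $P[Z\subseteq J]\le p^{|Z|}$ for every $Z\subseteq\Omega$. Let $0<\varepsilon\le1/2$ and $p'=K_0p\log(n/\varepsilon)\le1$. If each element of $\Omega$ is kept independently with probability $p'$, then the kept set contains a possible value of $J$ with probability at least $1-\varepsilon$.*

Bell's hypothesis is that $\sum_{Z\in\mathcal G}p^{|Z|}>1/2$ whenever every possible value of $J$ contains a member of $\mathcal G$. Under the assumption above, a union bound shows that this sum is at least 1.

*Step 1: Discretization.* Let $M$ be large and put $p=t/M^2$. Divide time into slots of length $t/M$. For each arc $e$ and each slot, create $\lceil Mg_e\rceil$ *tokens*. Each token is present independently with probability $p$.

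A *journey* is a sequence of present tokens, in strictly increasing slots, whose arcs form a walk. Let $q_M(y,y',s)$ be the probability of a journey from $y$ to $y'$ within $s$ given consecutive slots. This probability is 1 if $y=y'$.

Suppose more generally that tokens are present with probability $ap$, for a fixed $a>0$. Once the tail of $e$ is reached, the number of slots until $e$ next has a present token is geometric with parameter
$$1-(1-ap)^{\lceil Mg_e\rceil}=(1+o(1))\,ag_et/M.$$
By memorylessness, earliest arrival times are shortest-path distances with these independent geometric lengths. After multiplication by $t/M$, they converge in law to $\tau(y,y')/a$. For $y\ne y'$, this limit has no finite atom. Hence
$$s_Mt/M\to t'\quad\Longrightarrow\quad P[\text{a journey from } y \text{ to } y' \text{ within } s_M \text{ slots}]\to q(y,y',at'). \tag{6}$$
In particular, $q_M(u,v,M)\to q>0$.

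*Step 2: An extremal chain.* Consider chains from $u$ to $v$ together with integers $s_0,\dots,s_j\ge0$ whose sum is at most $M$. Give each the score
$$2^{-j}\prod_{i=0}^jq_M(u_i,v_i,s_i).$$
The chain with one leg and $s_0=M$ has score $q_M(u,v,M)>0$, and every score is at most $2^{-j}$. A maximizer therefore exists. All of its factors are positive, and
$$j\le\log\big(1/q_M(u,v,M)\big). \tag{7}$$

*Step 3: Each leg is spread.* Let $(y,y')$ be a leg of the maximizer with $y\ne y'$, and let $s$ be its number of slots. Condition on the existence of a journey from $y$ to $y'$ in slots $1,\dots,s$. By a fixed rule, select such a journey whose arcs form a simple path, and let $J$ be its set of tokens. Then $|J|\le n$.

Let $Z$ be a set of $b\ge1$ tokens with $P[Z\subseteq J]>0$. Its tokens lie in distinct slots. Let $f_1,\dots,f_b$ be their arcs in time order. If $Z\subseteq J$, then the tokens of $Z$ are present, and the following journeys exist:

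- from $y$ to the tail of $f_1$, in the slots before the first token;
- from the head of $f_i$ to the tail of $f_{i+1}$, in the slots strictly between their tokens;
- from the head of $f_b$ to $y'$, in the slots after the last token, up to slot $s$.

Before conditioning, these events involve disjoint sets of tokens and are independent. Let $\Pi$ be the product of the $b+1$ journey probabilities. Then
$$P[Z\subseteq J]\le\frac{p^b\,\Pi}{q_M(y,y',s)}.$$
Replacing the leg by these $b+1$ legs and $b$ arcs gives another admissible chain. Maximality of the score implies $2^{-b}\Pi\le q_M(y,y',s)$. Therefore $P[Z\subseteq J]\le(2p)^{|Z|}$.

Put $K=2K_0$ and fix $\varepsilon$. For large $M$, the spread lemma applies. If tokens are present with probability $Kp\log(n/\varepsilon)$, then a journey from $y$ to $y'$ exists within $s$ slots with probability at least $1-\varepsilon$.

*Step 4: The limit.* By (7), $j$ stays bounded as $M\to\infty$. Pass to a subsequence on which the maximizing chain is constant and each $s_it/M$ converges to some $t_i$. This subsequence does not depend on $\varepsilon$. We have $\sum_it_i\le t$ and $j\le\log(1/q)$. Applying (6) with $a=K\log(n/\varepsilon)$ gives
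$$q\big(u_i,v_i,Kt_i\log(n/\varepsilon)\big)\ge1-\varepsilon$$
for every leg with distinct ends. For the other legs the inequality is trivial. ∎

### A.3. Proof of Proposition 2

By exchangeability, a fresh value of $\tau(u,v)$ exceeds all $80n^2$ samples with probability at most $1/(80n^2)$. Hence the expectation of $\sum_{u,v}P[\tau(u,v)>\sigma(u,v)\mid\sigma]$ is at most $1/80$. By Markov's inequality, (A1) fails with probability at most $1/20$.

Each sample exceeds the $(1-\varepsilon_0)$-quantile of its distribution with probability at most $\varepsilon_0$. Thus (A2) fails with probability at most $80n^4\varepsilon_0=1/20$.

Now apply Theorem 2 with horizon $\ell$. The resulting chain has at most $L$ arcs. Since $\log(n/\varepsilon_0)\le4L$, (A2) gives $\sum_i\sigma(u_i,v_i)\le4KL\ell$. Traverse each arc $e$ of the chain by the purchase $(e,\ell)$. The duration of the route is at most
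$$4KL\ell+(L+1)h+L\ell\le7KL\ell.$$
Every arc of the chain has positive baseline rate, and hence price at most $\kappa\pi_{\min}$. This gives the cost bound. ∎

### A.4. Proof of Proposition 3

*Step 1: One realization.* Let $Y_e$ be the purchased clocks of $P^*$, and let $x_e^*$ be their rates. We claim that some realization, with all clocks positive, has these properties:

1. $T^*\le t$.
2. $\sum_{e:Y_e\le t}\pi_e/\max(Y_e,h)\le8(1+\ln n)$.
3. $q(u,v,\tau(u,v))\ge1/(8n^2)$ whenever $\tau(u,v)<\infty$.

The first property fails with probability at most $1/8$, by Markov's inequality. The density of $Y_e$ is at most $x_e^*$, so the sum in the second has expectation at most
$$\sum_e\pi_ex_e^*\int_0^t\frac{dy}{\max(y,h)}\le1+\ln n.$$
Thus the second property also fails with probability at most $1/8$. Finally, $q(u,v,\cdot)$ is the distribution function of $\tau(u,v)$. The third property therefore fails with probability at most $1/(8n^2)$ for each pair, and at most $1/8$ overall. Fix a realization with all three properties.

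*Step 2: A forest of routes.* Take the shortest-path forest of this realization. Its roots are activated by fence clocks and lie in $W^*$. Call a node a *hub* if it is a root or is activated through a purchased clock.

Let $v$ be a hub activated through the purchased clock of $e=(v',v)$. Let $u$ be the nearest hub at or above $v'$. Let $\ell_v$ be the difference between the activation times of $v$ and $u$, rounded up to a multiple of $h$. The forest path from $u$ to $v'$ uses only baseline clocks, so
$$\max\{Y_e,\,h,\,\tau(u,v')\}\le\ell_v\le t.$$
By property 3, Proposition 2 applies to $u$, $v'$ and $\ell_v$. Appending the purchase $(e,\ell_v)$ gives a route from $u$ to $v$ with
$$\text{duration}\le8KL\ell_v,\qquad\text{cost}\le\frac{(L+1)\kappa\pi_e}{\max(Y_e,h)}.$$
Make $v$ a child of $u$ in a new forest on the hubs, and label this edge with the route.

For each $k\in X$, attach a new leaf representing $k$ to the nearest hub $u$ at or above $k$ in the original forest. Since $\tau(u,k)\le t$, property 3 and Proposition 2 give a route from $u$ to $k$ of duration at most $8KLt$ and cost at most $L\kappa\pi_{\min}/t$. Label the new edge with this route.

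Distinct non-root hubs use distinct purchased arcs. By property 2, the total cost of all labels is at most the right-hand side of (4). Along any downward path, the numbers $\ell_v$ sum to at most $t+nh=2t$. Including a possible leaf edge, the concatenated route has duration at most $24KLt=D$.

*Step 3: Pairing.* Process the new forest from the leaves upward. Each vertex receives at most one unpaired member of $X$ from each child. It pairs as many of these as possible, becomes their origin, and passes at most one to its parent. A member left over at a root becomes a singleton, with that root as its origin.

Each edge carries at most one member of $X$. The paths from the origins to their members are therefore edge-disjoint. Each such path is a route of duration at most $D$, and (4) follows. ∎

### A.5. Proofs of Proposition 4 and Theorem 3

*Proposition 4.* We combine the harmonic accounting of greedy set cover with the locally greedy rule of Fisher *et al.* (1978). Let $U_s(S)$ be the set of nodes inactive at time $s$ under the sources $S$. By (F1), adding a source $o$ gives $U_s(S+o)=U_s(S)\cap U_s(\{o\})$. Define
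$$\Phi(S)=E\int_0^tH_{|U_s(S)|}\,ds,$$
and note that $\psi(S)=\int_0^tP[U_s(S)\ne\emptyset]\,ds$.

Start from $S=\emptyset$ and perform $\lceil4H_n/\varepsilon\rceil$ rounds. In each round, visit the menus in order, and add from each the source that minimizes an estimate of $\Phi$. The random integral defining $\Phi$ lies in $[0,tH_n]$. By Hoeffding's inequality, polynomially many fresh simulations make all estimates accurate within $\varepsilon t/(4b)$, with probability at least $9/10$. Assume that they are.

Let $S_0,S_1,\dots,S_b$ be the successive multisets in one round. Let $O=\{o_1,\dots,o_b\}$ attain $\psi^*$, with its own fence clocks and the same baseline clocks. The decrease $\Delta=\Phi(S_0)-\Phi(S_b)$ satisfies
$$\Delta\ge\sum_{i=1}^b\big[\Phi(S_{i-1})-\Phi(S_{i-1}+o_i)\big]-\varepsilon t/2. \tag{8}$$

Fix a time $s$ and a realization with $U_s(S_0)\ne\emptyset$ and $U_s(O)=\emptyset$. Put $a_i=|U_s(S_i)|$. Removing one node from a set of size at most $a_0$ lowers the harmonic number of its size by at least $1/a_0$. So the integrand defining $\Delta$ is at least $(a_0-a_b)/a_0$.

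Each node of $U_s(S_b)$ lies in every $U_s(S_{i-1})$ and is reached by some $o_i$ by time $s$. So the integrand of the sum in (8) is at least $a_b/a_0$. These two lower bounds add up to 1. In all other realizations, both integrands are non-negative. Therefore
$$2\Delta+\varepsilon t/2\ge\int_0^tP[U_s(S_0)\ne\emptyset,\ U_s(O)=\emptyset]\,ds\ge\psi(S_0)-\psi^*.$$

The value of $\psi$ never increases. If its final value exceeded $\psi^*+\varepsilon t$, every round would have $\Delta>\varepsilon t/4$. The total decrease of $\Phi$ would then exceed $tH_n$, which is impossible. ∎

*Theorem 3.* We may assume that $\varepsilon\le1/4$. Use (3) to guess $t\in[\mathrm{OPT}/\varepsilon,\,2\,\mathrm{OPT}/\varepsilon]$. Apply Proposition 4 with accuracy $\varepsilon^2$ and one menu per fence. Since $\psi^*\le\mathrm{OPT}$, we obtain
$$\psi(S)\le(1+2\varepsilon)\mathrm{OPT},\qquad P[T_S>t]\le\psi(S)/t\le2\varepsilon.$$
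By (2), $E[T_S]\le\frac{1+2\varepsilon}{1-2\varepsilon}\mathrm{OPT}$. With probability at least $9/10$, choosing among the guesses by simulation loses only another factor $1+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

### A.6. Proof of Theorem 4

Consider a horizon $t\in[16\,\mathrm{OPT},32\,\mathrm{OPT}]$, and let $P^*$ be as in Section 4.3. Assume that $\sigma$ is accurate, that Proposition 4 succeeds for this horizon, and that the final estimates are correct within a constant factor. These events hold together with probability at least $7/10$.

*Step 1: The selected sources suffice.* Given the purchased clocks $Y$ of $P^*$, let $S(Y)$ consist of the fences of $P^*$ and seeds at the heads of all arcs with $Y_e\le t$.

If $T^*\le t$, every node is reached through baseline clocks from a fence or from the head of the last purchased arc on its shortest path. Hence $\min(T_{S(Y)},t)\le\min(T^*,t)$ in every realization. Since $Y$ is independent of the other clocks, $E_Y[\psi(S(Y))]\le t/8$. The expected number of seeds in $S(Y)$ is at most $t\sum_ex_e^*\le t/\pi_{\min}$.

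By Markov's inequality, and because $1/2+1/3<1$, some $Y$ has both $\psi(S(Y))\le t/4$ and at most $3t/\pi_{\min}$ seeds. Thus $\psi^*\le t/4$ for the menus of Algorithm 1. The selected multiset $S$ has $\psi(S)\le t/2$, and so $P[T_S>t]\le1/2$. Writing $X_0$ for its set of seeds, we obtain from (2) that
$$E[T_S]\le t,\qquad |X_0|\le3rt/\pi_{\min}. \tag{9}$$

*Step 2: Each round shrinks $X$.* Suppose that a round starts with $1\le|X|\le|X_0|$. By (9), the sum in (4) is at most $\beta$. Hence at most $|X|/4$ nodes have $C(o(k),k)>\theta$. Discard the pairs and singletons of Proposition 3 that contain such a node. If $a$ pairs and $b$ singletons remain, then $2a+b\ge|X|/2$.

Let $s$ be the number of nodes removed in step 2(b), and let $\mu$ be the number of pairs chosen in step 2(c).

The positions of $P^*$ serve all $b$ singletons. For each fence $f$, consider the nodes that its position in $P^*$ serves and that step 2(b) never removes. By the greedy choice, there are at most as many of these as our copy of $f$ removes. Summing over the fences gives $b\le2s$.

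By maximality, each of the $a$ pairs has a member that was removed in step 2(b) or paired in step 2(c). So $a\le s+2\mu$. It follows that
$$|X|/2\le2a+b\le4(s+\mu).$$
The new set has size at most $|X|-s-\mu\le7|X|/8$. Therefore $X$ is empty after at most $R$ rounds, and at most $8n$ routes are recorded in total.

*Step 3: The recorded routes are fast.* Let $W$ be the set of nodes $k$ with $\delta_k>0$ covered by the returned plan. Consider the process with arc rates $g+\tilde x$, started with $W$ active. By (F1), every recorded purchase $(e,\ell)$ may be given its own independent clock of mean $\ell$.

Let $\Sigma$ be the sum of the purchase clocks on one route. Their means satisfy $\ell_i\le t$ and $\sum_i\ell_i\le D$. Since $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$,
$$E\big[e^{\Sigma/(2t)}\big]=\prod_i\Big(1-\frac{\ell_i}{2t}\Big)^{-1}\le e^{D/t}.$$
Hence $P[\Sigma>4D]\le e^{-D/t}\le1/(32n)$.

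Combine this bound with (A1). With probability at least $1/2$, the distance from the start to the end of every recorded route is at most $5D$. A route starts either in $W$ or at a member of the next round's set $X$. Backward induction over the rounds then shows that all of $X_0$ is active by time $5DR$. By (2), the expected time to activate $X_0$ in this process is at most $10DR$.

*Step 4: The returned plan.* We bound three successive phases, using the strong Markov property and (F2).

- Every node of $W$ has fence rate at least $\delta$. So $W$ becomes active in expected time at most $H_n/\delta$.
- The actual arc rates satisfy $g+\tilde x/\Gamma\ge(g+\tilde x)/\Gamma$. By Step 3, $X_0$ becomes active in further expected time at most $10DR\Gamma$.
- By (9), the remaining nodes become active in further expected time at most $t$.

Thus
$$E[T]\le H_n/\delta+10DR\Gamma+t.$$
Since $D=O(t\log n)$, $R=O(\log n)$ and $\Gamma=O(\kappa\log^3n)$, this proves (5).

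*Step 5: A bounded number of fences.* Enumerate the polynomially many placements of the original fences. For each, run the algorithm with every list reduced to the chosen position, and retain only one copy of each fence. One of these restricted instances has the same optimum as the original instance.

For that instance, deleting the extra copies does not change $W$ or the bounds on the first two phases. In the third phase, all rates are at least $1/r$ times those defining $T_S$, so its bound becomes $rt$. The resulting 1-plan satisfies (5). We select among all the 1-plans by simulation. ∎

### A.7. Proof of Theorem 1

*Part (a).* Set Cover is *NP*-hard to approximate within some constant times the logarithm of the instance size (Raz and Safra, 1997). Given an instance, assign the sets to distant points of the plane. For each set $S$ and each $i\in S$, put a node $(S,i)$ at the point of $S$. Join all nodes that represent the same element by arcs in both directions, with baseline rate 1. Use fences of unit radius and let all $\delta_k=1$. The prices may be all 1 or all infinite.

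A plan has finite $E[T]$ exactly when the sets at the covered points form a cover. Trying every value of $|F|$ therefore turns an algorithm for finding such $r$-plans into an $r$-approximation for Set Cover.

*Part (b).* We use the following form of Label Cover hardness (Arora *et al.*, 1998; Raz, 1998; see Feige, 1998, for regularity). There is a constant $c>0$ such that, for every integer $p\geq1$, a 3SAT formula of size $m$ can be converted in time $m^{O(p)}$ into a simple biregular bipartite graph $(U,V,\mathcal E)$ with maps $\phi_{uv}:\Sigma_U\to\Sigma_V$ on its edges. Labels $a_u$ and $b_v$ satisfy the edge $uv$ if $\phi_{uv}(a_u)=b_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\gamma=2^{-cp}$.

Let $\Delta$ be the degree on $V$. Put $\rho=(1.6\cdot10^6\gamma)^{-1/11}$, with $p$ large enough that $\rho\ge1$. Create nodes $s_0$ and $\omega$, and nodes $(u,a)$, $(u,v,b)$, $(v,b)$ and $v$, for all edges $uv$ and labels $a\in\Sigma_U$, $b\in\Sigma_V$. One fence covers $s_0$. Let $\delta_{s_0}=1$ and let all other $\delta_k$ be zero. The arcs are as follows.

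| Arc | Baseline rate | Price |
|---|---|---|
| $s_0\to(u,a)$ | $0$ | $1/(2\lvert U\rvert)$ |
| $(u,a)\to(u,v,\phi_{uv}(a))$ | $1$ | $10\rho$ |
| $(u,v,b)\to(v,b)$ | $1/\Delta$ | $10\rho$ |
| $(v,b)\to v$ | $0$ | $1/(2\lvert V\rvert)$ |
| $v\to\omega$ | $1/\lvert V\rvert$ | $10\rho$ |
| $\omega\to$ every other node | $n$ | $10\rho$ |

Suppose first that a labeling satisfies all edges. Buy rate 1 on the arcs $s_0\to(u,a_u)$ and $(v,b_v)\to v$, at total cost 1. Measure time from the activation of $s_0$.

For each $v$, there are $\Delta$ arc-disjoint three-arc paths from $s_0$ to $(v,b_v)$. Each has all its clocks at most 1 with probability at least $1/(6\Delta)$. So $v$ is reached through one of them by time 4 with probability bounded below by a constant. If a fraction $f$ of $V$ is reached in this way, then $\omega$ is reached by time 5 with conditional probability at least $1-e^{-f}\ge f/2$. By (2), the expected time to reach $\omega$ is $O(1)$. The other nodes follow in expected time at most $H_n/n$. Hence $\mathrm{OPT}=O(1)$.

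Suppose next that the formula is unsatisfiable. Consider any plan, and let $s_0$ be active at time zero. With probability at least $9/10$, no arc of price $10\rho$ has a purchased clock at most $\rho$.

Let $\Lambda_u$ be the set of labels $a$ for which $s_0\to(u,a)$ has clock at most $\rho$. Define $\Lambda_v$ in the same way from the arcs $(v,b)\to v$. By (1), the expected average size of these lists is at most $2\rho$ on each side.

Call $u$ *heavy* if $|\Lambda_u|>M_U=400\rho^5$, and call $v$ *heavy* if $|\Lambda_v|>M_V=20\rho^2$. The fractions $f_U$ and $f_V$ of heavy vertices have expectations at most $2\rho/M_U$ and $2\rho/M_V$. At most a fraction $M_UM_V\gamma$ of the edges have no heavy end and satisfy $\phi_{uv}(\Lambda_u)\cap\Lambda_v\ne\emptyset$. Otherwise, choosing labels at random from the lists would satisfy more than a fraction $\gamma$ in expectation.

Outside the exceptional event of probability $1/10$, reaching $\omega$ by time $\rho$ requires a baseline clock at most $\rho$ on some arc $v\to\omega$. It also requires such a clock on some arc $(u,v,b)\to(v,b)$ with $b\in\phi_{uv}(\Lambda_u)\cap\Lambda_v$. We use only the first requirement when $v$ is heavy. Given the lists, a union bound and biregularity bound the probability by
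$$\rho f_V+\rho^2M_V(f_U+M_UM_V\gamma).$$
The expectation of this quantity is at most $1/10+1/10+1/10$. Thus $P[T\le\rho]\le2/5$, and every plan has $E[T]\ge\rho/2$.

The gap between the two cases is $2^{\Omega(p)}$, whereas $n\kappa\le m^{O(p)}$. Take $p=\lceil(\log m)^a\rceil$ for a constant $a$ with $a/(a+1)>1-\varepsilon$. Running the supposed algorithm and estimating $E[T]$ for its output then decides 3SAT in randomized quasi-polynomial time.

*Part (c).* Take a feasible unit-cost Directed Steiner Tree instance with $n_0$ nodes and optimum $c^*$. Reverse the arcs, so that the terminals must reach the root $\omega$, and delete the arcs leaving $\omega$. Pass to the metric closure, whose costs $c_a$ are integers between 1 and $n_0$.

Put $h_0=\lceil\log n_0\rceil$. By height reduction (Zelikovsky, 1997; Helvig *et al.*, 2001), the closure contains a feasible tree of height at most $h_0$ and cost $B=O(h_0c^*)$. We may try all integer values $B\le n_0^2$.

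Let $\Theta$ be the set of terminals not yet connected. Replace each arc $a$ of the closure by a private path of $m_a=\lceil\sqrt{c_a}\rceil$ arcs with baseline rate zero. Add arcs of baseline rate $n$ from $\omega$ to all other nodes. All prices are 1, and a single fence covers every node. Set $\delta_k=1/(h_0B|\Theta|)$ on $\Theta$ and $\delta_k=0$ elsewhere.

For each arc $a$ of the shallow tree, buy rate $m_a/(4B)$ on every arc of its path. This is feasible because $m_a^2\le4c_a$, and each path has mean delay $4B$. The first terminal becomes active in mean time $h_0B$. Therefore $\mathrm{OPT}\le h_0B+4h_0B+1\le6h_0B$.

Run the supposed algorithm, and put $s=24\rho h_0B$. If it succeeds, its plan activates $\omega$ by time $s$ with probability at least $3/4$. Sample the arc clocks of this plan. Let $Q$ be the set of closure arcs whose paths have total delay at most $s$, and let $J$ be the number of terminals of $\Theta$ that reach $\omega$ through $Q$.

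Given the arc clocks, $\omega$ is active by time $s$ only if one of these $J$ terminals has a fence clock at most $s$. This has probability at most $24\rho rJ/|\Theta|$. Hence $J\ge|\Theta|/(96\rho r)$ with probability at least $1/2$.

If $a\in Q$, at least half of the clocks on its path are at most $2s/m_a$. Markov's inequality gives
$$P[a\in Q]\le\frac{4s}{m_a^2}\sum_{e\text{ on the path of }a}x_e.$$
Since $c_a\le m_a^2$, the expected cost of $Q$ is at most $4s$. So with probability at least $1/4$, the set $Q$ costs at most $16s$ and connects a fraction $1/(96\rho r)$ of $\Theta$.

Both properties can be checked, so we repeat the trial until they hold, stopping after polynomially many failures. After $O(\rho r\log n_0)$ successful trials, all terminals are connected at total cost $O(\rho^2r\log^3n_0)\,c^*$. Since $n$ is polynomial in $n_0$, this ratio is polylogarithmic. ∎
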